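\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\JSR}{\operatorname{JSR}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Prescribed spectral maximizing products\\ for pairs of binary matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every pair of binary $3\times3$ matrices has a spectral maximizing product, and these products have been tabulated~\cite{Mej}. We ask which products such a table contains in dimension~$d$.

We prove that, for all sufficiently large $d$, every primitive word in two letters of length at most $d^2/17$ is the spectral maximizing product of some pair of binary $d\times d$ matrices, unique up to powers and cyclic permutations. The pair has a spectral gap, and the product has a simple leading eigenvalue. This is optimal up to the constant: for fixed $\varepsilon>0$ and $d\to\infty$, almost no word of length $n\geq(2+\varepsilon)d^2$ is the unique spectral maximizing product of such a pair.
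\end{abstract}

\section{Introduction}

If the products of two matrices grow fastest along a periodic pattern, then the pair singles out a word in two letters. This paper is about the words which arise in this way from \emph{binary} matrices, i.e.\ matrices with entries in $\{0,1\}$. The growth rate in question goes back to Rota and Strang~\cite{RS}.

\begin{definition}
Let $\mathcal A=\{A_1,A_2\}$ be a pair of real $d\times d$ matrices. For a word $u=u_0\cdots u_{k-1}$ in the letters $1,2$ put $A_u=A_{u_0}\cdots A_{u_{k-1}}$. The \emph{joint spectral radius} of $\mathcal A$ is
\[
\JSR(\mathcal A)=\lim_{k\to\infty}\ \max_{|u|=k}\|A_u\|^{1/k}.
\]
A non-empty word $u$, or the product $A_u$, is a \emph{spectral maximizing product (s.m.p.)} if $\rho(A_u)^{1/|u|}=\JSR(\mathcal A)$.
\end{definition}

By the Berger--Wang theorem~\cite{BW}, $\JSR(\mathcal A)=\sup_u\rho(A_u)^{1/|u|}$. The supremum need not be attained~\cite{BM}. For binary pairs it is attained in dimension~$2$, by Jungers and Blondel~\cite{JB}, and in dimension~$3$, by Mejstrik~\cite{Mej}, who also tabulates the s.m.p.s found. A binary pair without an s.m.p.\ was recently constructed by Li, see~\cite[Section~1.2]{Sun}. All these results start from the matrices and look for the product. We read Mejstrik's tables in the other direction:
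\begin{center}
\itshape
Given a word of length $n$, how large must two binary matrices be\\
in order to have this word as their only s.m.p.?
\end{center}

The closest earlier work concerns real $2\times2$ matrices. There, every word $1^k2$ is the unique s.m.p.\ of some pair~\cite{Las}, a word always ties with its mirror image (see~\cite{BL}), and Vladimirov~\cite{Vla} found a \emph{forbidden product} of length~$8$, which is never the unique s.m.p.\ even if mirror images are identified. For arbitrary words, the only upper bound we know of is the obvious one, dimension $n$ (Example~\ref{ex_cycle}). On the other hand, a binary pair consists of $2d^2$ bits, so most words need $d$ to be at least about $\sqrt{n/2}$.

\subsection{Overview and main results}

We show that the counting bound gives the correct order. Every primitive word of length $n$ is the unique s.m.p., up to powers and cyclic permutations, of a binary pair of dimension at most $(7/\sqrt3+o(1))\sqrt n$ (Theorem~\ref{thm_main}). Consequently, for large $d$, the table in dimension $d$ contains all primitive words of length at most $d^2/17$, and the number of different unique s.m.p.s in it is $2^{\Theta(d^2)}$ (Corollary~\ref{cor_table}).

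In Section~\ref{sec_automata} we construct an automaton with $O(\sqrt n)$ states which rewards copies of a given word. The letters of the word are stored in the edges between two cycles of coprime lengths. To use them, the automaton has to know where a copy begins and ends, and no third letter is available to mark these places. Section~\ref{sec_locate} finds them with $o(\sqrt n)$ states, and Section~\ref{sec_check} checks the letters. In Section~\ref{sec_main} we embed the automaton in two binary matrices with almost constant row sums, and compare the spectral radii of all their products.

Several ingredients have precedents. Aperiodic markers combined with counters modulo a prime are the method of Robson~\cite{Rob} and Chase~\cite{Cha} for separating words. Repeatedly halving a set of candidate positions is Vishkin's deterministic sampling~\cite{Vis}. Testing a length modulo small primes is standard for unary automata, see~\cite{GMX}. Automata were encoded in the joint spectral radius in~\cite{BT}, and the form of our result is modelled on the Shannon--Lupanov theorem for circuits~\cite{Sha,Lup}.

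\subsection{Notation}

Words are over the alphabet $\{1,2\}$, and $|u|$ is the length of $u$. We write $u^\ZZ$ for the two-sided periodic sequence $U$ with $U_t=u_{t\bmod|u|}$, and $U[s,e)=U_s\cdots U_{e-1}$. A non-empty word is \emph{primitive} if it is not a power of a shorter word. For primitive $w$ we write $u\sim w$ if $u$ is a power of a cyclic permutation of $w$, that is, if $u^\ZZ$ is a translate of $w^\ZZ$. We call $w$ the \emph{unique s.m.p.} of a pair if the s.m.p.s are exactly the words $u\sim w$.

The spectral radius is denoted by $\rho$, and $[E]$ is $1$ if the statement $E$ holds and $0$ otherwise. \emph{Sign matrices} have entries in $\{-1,0,1\}$. A \emph{dfa} is a deterministic finite automaton, in which transitions may be missing. We identify it with the indicator function of its language. All asymptotic estimates are uniform in the word.

We use three known results.
\begin{itemize}
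\item[(F1)] (Fine and Wilf~\cite{FW}) A finite sequence with periods $\pi,\pi'$ and length at least $\pi+\pi'-1$ has period $\gcd(\pi,\pi')$.
\item[(F2)] (Chebyshev) There is a constant $C$ such that, for $X\geq2$, the product of the primes up to $C\log X$ exceeds $X$, and $[X,2X]$ contains at least $X/(C\log X)$ primes. In particular, for every non-zero integer of modulus at most $X$ there is a prime up to $C\log X$ which does not divide it.
\item[(F3)] (Chase~\cite[Theorem~1]{Cha}) For any two distinct words of the same length $k\geq2$ there is a dfa with $O(k^{1/3}\log^7k)$ states which accepts the first and rejects the second.
\end{itemize}

\section{Signed automata}
\label{sec_automata}

\begin{definition}
A \emph{signed automaton} with $S$ states consists of a row vector $\alpha\in\{0,1\}^S$, two binary $S\times S$ matrices $B_1,B_2$, and a column vector $\beta\in\{-1,0,1\}^S$. It \emph{computes} the function $g(v)=\alpha B_v\beta$ on words.
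\end{definition}

Every dfa is a signed automaton. Sums and differences of functions are computed by disjoint unions of automata, with the sign put into $\beta$. We also use the associative product
\[
(f\circ f')(v)=\sum_{v=x\sigma y}f(x)f'(y),
\]
where $x,y$ are words and $\sigma$ is a single letter. If $f$ and $f'$ are computed by $(\alpha,B_\sigma,\beta)$ and $(\alpha',B'_\sigma,\beta')$, and $\beta\geq0$, then $f\circ f'$ is computed by the signed automaton
\[
\begin{bmatrix}\alpha&0\end{bmatrix},\qquad
\begin{bmatrix}B_\sigma&\beta\alpha'\\0&B'_\sigma\end{bmatrix},\qquad
\begin{bmatrix}0\\\beta'\end{bmatrix}.
\]
Under all these operations the numbers of states add.

Throughout this section $w$ is a primitive word of sufficiently large length $n$, and
\[
W=w^\ZZ,\qquad L=\lceil n^{0.49}\rceil,\qquad G=n^{0.97},\qquad Y=n\log^3n .
\]

\subsection{Locating the beginning of a period}
\label{sec_locate}

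Let $D_1,\ldots,D_r$ be dfas. A \emph{match} of $D_1\circ\cdots\circ D_r$ in a word or sequence $U$ is a list of intervals $[s_1,e_1),\ldots,[s_r,e_r)$, its \emph{pieces}, such that $s_{i+1}=e_i+1$ and $D_i$ accepts $U[s_i,e_i)$. The match \emph{covers} $[s_1,e_r)$, \emph{starts} at $s_1$ and \emph{ends} at $e_r$. It is \emph{short} if all its pieces have length at most $Y$. When we count matches in $W$ \emph{modulo $n$}, we identify translates by multiples of $n$.

\begin{proposition}
\label{prop_locate}
There are dfas $D_1,\ldots,D_r$, with $r=O(\log n)$ and $O(L\log^2n)$ states each, such that $D_1\circ\cdots\circ D_r$ has exactly one short match in $W$ modulo $n$. This match covers an interval of length $O(n\log^2n)$. All words accepted by $D_1$ have length at least $2L$.
\end{proposition}

If some factor of length $2L$ occurs only once per period of $W$, one can take $r=1$. The work below is needed for words in which every such factor repeats. We first reduce the number of candidate positions to $O(n^{0.03}\log n)$, and then to one.

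\begin{definition}
A \emph{marker} is a word of length $2L$ which has no period $\pi\leq L$. Let $x$ be a word of length $2L-1$. A \emph{step after $x$} is a word $y$ such that $xy$ ends with a marker, while $xy'$ does not for any proper prefix $y'$ of $y$.
\end{definition}

Two occurrences of the same marker start more than $L$ apart. The set of steps after $x$ is prefix-free, i.e.\ none of its words is a proper prefix of another.

\begin{lemma}
\label{lem_steps}
If $x$ has no period $\pi\leq L$, the steps after $x$ are the two letters. If $x$ has least period $\pi\leq L$, they are the words $y_k$, $k\geq0$, consisting of $k$ letters which continue this period and one letter which breaks it. In this case the marker at the end of $xy_k$ depends only on $k\bmod\pi$. Moreover, $W$ contains a marker.
\end{lemma}

\begin{proof}
The first case is clear. In the second case, (F1) shows that every factor $x'$ of length $2L-1$ of the periodic continuation of $x$ has least period $\pi$. If $x'\sigma$ has a period $\pi'\leq L$, then $\pi\mid\pi'$ by (F1), so the letter $\sigma$ continues the period $\pi$. Thus $x'\sigma$ is a marker exactly when $\sigma$ breaks the period, and the description of the steps follows. Finally, $W$ has least period $n>L$, so it has no period $\pi\leq L$ on a half-line. Hence any factor of $W$ of length $2L-1$ is followed by a step.
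\end{proof}

The next lemma lets a small dfa pass over a long word which is known in advance.

\begin{lemma}
\label{lem_hop}
Let $z$ be a word with $|z|\leq G$ which is shorter than $2L$ or ends with a marker. Then there is a dfa with $O(L)$ states whose language is prefix-free and contains $z$.
\end{lemma}

\begin{proof}
If $|z|<2L$, take the language $\{z\}$. Otherwise let $m$ be the marker at the end of $z$. It has at most $G/L$ earlier occurrences in $z$. The distance from each of them to the last occurrence is less than $n$, so it has at most two prime factors in $[2L,4L]$. Since $2G/L\leq2n^{0.48}$, (F2) gives a prime $q\in[2L,4L]$ which divides none of these distances.

The dfa skips $(|z|-2L)\bmod q$ letters and then reads blocks of $q$ letters. It stops and accepts as soon as the first $2L$ letters of a block have turned out to be $m$. This needs $O(L)$ states. On input $z$ it first happens at the last letter, by the choice of $q$.
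\end{proof}

\begin{lemma}
\label{lem_anchor}
There is a dfa $K$ with $O(L\log^2n)$ states, accepting only words of length at least $2L$, which has at least one and at most $O(n^{0.03}\log n)$ matches in $W$ modulo $n$. Distinct matches have distinct starts and distinct ends, and each has length $O(n\log n)$.
\end{lemma}

\begin{proof}
Let $\cdots<a_0<a_1<\cdots$ be the positions for which $W[a_i-2L,a_i)$ is a marker, and let $N$ be such that $a_{i+N}=a_i+n$. The \emph{token} $\tau_i=W[a_i-2L,a_{i+1})$ is a marker followed by a step. Since $w$ is primitive, the sequence $(\tau_i)$ has least period $N$.

\emph{Construction.} We define prefix-free languages $K_0,K_1,\ldots$. Each $K_j$ comes with sets of words $S_0,\ldots,S_h$, all but at most $j+1$ of which are singletons, such that
\begin{itemize}
\item the set $I_j=\{i\in\ZZ:\tau_{i+t}\in S_t\text{ for }0\leq t\leq h\}$ is not empty,
\item the matches of $K_j$ in $W$ are the intervals $[a_{i+1}-2L,a_{i+h+1})$ with $i\in I_j$, and
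\item all words in $S_h$ end with the same marker.
\end{itemize}
To begin, $K_0$ consists of one marker which occurs in $W$, $h=0$, and $S_0$ is the set of tokens ending with this marker.

Given $K_j$, let $Z$ be the longest common prefix, possibly infinite, of the token sequences $(\tau_{i+h+1},\tau_{i+h+2},\ldots)$, $i\in I_j$. Let $z$ be the concatenation of the steps of the tokens in $Z$. If $|z|>G$, we stop and put $K=K_j$.

Otherwise consider, for $i\in I_j$, the token which follows $Z$. These tokens all begin with the same marker $m$, and at least two different steps occur in them. We choose a set $R$ of steps which contains the step belonging to $i$ for at least one and at most half of the $i\in I_j$ modulo $N$. In the first case of Lemma~\ref{lem_steps}, $R$ is one of the two letters. In the second case, two steps $y_k\neq y_{k'}$ with $k,k'<n$ occur. Take a prime $q=O(\log n)$ which does not divide $k-k'$. Then
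\[
\{y_l:l\equiv k\bmod\pi q\}\qquad\text{and}\qquad\{y_l:l\equiv k'\bmod\pi q\}
\]
are disjoint, so one of them can serve as $R$. It is accepted by a cycle of $\pi q=O(L\log n)$ states with one exit. In both cases all words in $mR$ end with the same marker.

Let $H$ be the language which Lemma~\ref{lem_hop} gives for $z$, and let $K_{j+1}=K_jHR$ be the ordinary concatenation. Every match of $K_j$ in $W$ is followed by $z$, and hence by no other word of $H$. So the three properties hold again if we append to $S_0,\ldots,S_h$ one singleton for each token of $Z$, and then the set $mR$.

The number of elements of $I_j$ modulo $N$ is at least halved in each round, so we stop with $j\leq\log_2n$. Dfas for prefix-free languages can be concatenated by identifying the accepting states of one with the initial state of the next. Thus $K$ has $O(L\log^2n)$ states. Its matches have length at most $2L+j(G+n)$, and their starts and ends are strictly increasing functions of $i\in I_j$.

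\emph{Number of matches.} It suffices to show that at most $j+2$ matches end in any interval of length $G/2$. Suppose that those belonging to $i_1<\cdots<i_k$ do, where $k\geq2$, and put $\delta=i_k-i_1<N$. The $\delta$ tokens after the first match have steps of total length at most $G/2<|z|$, so they form a prefix of $Z$. The same $\delta$ tokens therefore follow the last match. These $2\delta$ tokens have steps of total length at most $G<|z|$, so $Z$ has at least $2\delta$ tokens.

Each difference $i_l-i_1$, $l>1$, is a period of $Z$. By (F1) it is a multiple of the least period $\pi\leq\delta$ of $Z$. Hence $(\tau_i)$ has period $\pi$ on the union of the copies of $Z$ which follow the $k$ matches. Let $[e,e')$ be the maximal interval of indices which contains this union and on which $(\tau_i)$ has period $\pi$. It is finite because $\pi<N$.

Suppose that $i_l\geq e$ for some $l$. Then $i_l+\nu\pi\in I_j$ for all $\nu\geq0$ with $i_l+\nu\pi+h<e'$. For the largest such $\nu$, the copy of $Z$ which follows this match starts at an index in $(e'-\pi,e']$, in phase with the other copies. It extends the period to the index $e'$, a contradiction. So $i_l\leq e-1\leq i_l+h$ for all $l$.

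For $l<k$ put $t=e-1-i_l$. The set $S_t$ contains $\tau_{i_l+t}=\tau_{e-1}$, and it contains $\tau_{i_k+t}$. The index $i_k+t$ lies in $[e,e')$ and is congruent to $e-1$ modulo $\pi$, so $\tau_{i_k+t}=\tau_{e-1+\pi}$. By maximality of $[e,e')$, this token differs from $\tau_{e-1}$. We have found $k-1$ indices $t$ for which $S_t$ is not a singleton, and therefore $k\leq j+2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_locate}]
We construct products $K\circ E_1\circ K\circ\cdots\circ E_j\circ K$ with three properties: there is a short match in $W$, distinct short matches have distinct ends, and in short matches the pieces read by the $E_i$ have length less than $2n$. For $j=0$ this is Lemma~\ref{lem_anchor}.

Let $T$ be the set of ends of the short matches, and suppose that $T$ has at least two elements modulo $n$. Let $\Omega$ be the set of all numbers $s-e-2\in[0,Y]$, where $s$ is the start of some match of $K$ and $e$ is the end of some match of $K$. By Lemma~\ref{lem_anchor}, $|\Omega|=O(n^{0.06}\log^5n)$. Choose $l\in\Omega\cap[n,2n)$ such that
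\[
T'=\{e\in T:\text{a match of $K$ starts at }e+l+2\}
\]
is not empty. Applying (F2) to the product of the numbers $l'-l$, $l'\in\Omega\setminus\{l\}$, we get a prime $q=O(n^{0.06}\log^6n)$ which divides none of them.

If $T'$ has one element modulo $n$, let $F$ be the dfa which accepts everything. Otherwise two of the words $W[e+1,e+1+l)$, $e\in T'$, differ, because $l\geq n$ and $w$ is primitive. Let $F$ separate them as in (F3). After passing to the complement if necessary, $F$ accepts $W[e+1,e+1+l)$ for at least one and at most half of the $e\in T'$ modulo $n$. Let $E_{j+1}$ accept the words which are accepted by $F$ and have length congruent to $l$ modulo $q$. It needs $O(qn^{1/3}\log^7n)=O(L)$ states.

In a short match of the extended product, the piece read by $E_{j+1}$ has its length in $\Omega$, so this length is $l$. The last piece is determined by its start, and distinct starts give distinct ends. Thus the three properties persist, and the number of short matches modulo $n$ is at least halved. After $O(\log n)$ rounds exactly one remains. It has $O(\log n)$ pieces, each of length $O(n\log n)$.
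\end{proof}

\subsection{Checking the letters}
\label{sec_check}

We now place a test for $w$ between two copies of the product from Proposition~\ref{prop_locate}. Positive values of the resulting function will act as rewards, and negative values as penalties.

\begin{proposition}
\label{prop_g}
After replacing $w$ by a cyclic permutation, there are integers $n\leq t_0\leq\ell=O(n\log^2n)$ and a signed automaton with $2\sqrt{3n}+o(\sqrt n)$ states, computing a function $g$, such that the following holds.
\begin{itemize}
\item[$(a)$] The vector $\alpha$ and each row of $B_1,B_2$ contain at most $\sqrt{n/3}+2$ ones. The entries of $B_v$ sum to at most $n^2(|v|+1)^h$, where $h=O(\log n)$. If $|v|<L$, then $g(v)=0$.
\item[$(b)$] If $|v|<\ell+n$, then $g(v)\leq1$. Equality implies that $|v|=\ell$ and that the suffix of $v$ of length $t_0$ begins with $w$.
\item[$(c)$] If $|v|=\ell+\delta$ with $0<\delta<n$, and $g(v[0,\ell))=g(v[\delta,\ell+\delta))=1$, then $g(v[\delta,\ell))\leq-1$.
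\item[$(d)$] For $t\in\ZZ$ and $0\leq j<\ell+n$ we have $g(W[t-j,t))=[\,j=\ell\text{ and }t\equiv t_0\bmod n\,]$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\Lambda=D_1\circ\cdots\circ D_r$ be as in Proposition~\ref{prop_locate}. Let $\ell_1,\ldots,\ell_r$ be the lengths of the pieces of its short match, and $b$ the length of the covered interval. Permute $w$ cyclically so that this interval is $[-b-1,-1)$. Put
\[
c=(-b-2)\bmod n,\qquad t_0=c+n+1+b,\qquad \ell=b+1+t_0 .
\]
Consider a factor $x\sigma y\sigma'x'$ of $W$ in which $\sigma,\sigma'$ are letters and $x,x'$ are covered by short matches. Then $y$ starts at a multiple of $n$, and $|y|\equiv c\bmod n$. We want to test $y$ if $|y|=c+n$, and to ignore it if $|y|=c$.

\emph{Storing the word.} As $p$ runs through the first five integers which are at least $\sqrt{3n}$, the number $n/p$ decreases by amounts strictly between $1/4$ and $1/3$. So it passes below an integer, and we can fix $p=\sqrt{3n}+O(1)$ with
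\begin{equation}
\label{equ_p}
p^2\geq3n,\qquad n\bmod p\ \geq\ 2p/3 .
\end{equation}
Let $\Phi$ be the automaton on the disjoint union of $\ZZ/p\ZZ$ and $\ZZ/(p+1)\ZZ$ in which both letters add $1$ within each cycle. Its initial state is $0$ in the first cycle, and its accepting state is $0$ in the second. For each $0\leq t<n$ there is one more edge, labelled by the letter different from $w_t$. It leads from $t$ in the first cycle to $t+1-c-n$ in the second. These edges are distinct since $p(p+1)>n$. The value $\Phi(y)$ is the number of pairs $(t,t')$, $0\leq t<n$, $0\leq t'<|y|$, with
\[
t'\equiv t\bmod p,\qquad |y|-t'\equiv c+n-t\bmod(p+1),\qquad y_{t'}\neq w_t .
\]
If $|y|=c+n$, the congruences force $t'=t$. So $\Phi(y)$ counts the positions at which $y[0,n)$ differs from $w$. If $|y|=c$, they give $n-t+t'=k(p+1)$ with $0<k<2n/p\leq2p/3$ and $k\equiv n\bmod p$. This contradicts~\eqref{equ_p}, so $\Phi(y)=0$.

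\emph{Testing lengths.} By (F2) there is a set $\mathcal P$ of primes of size $O(\log n)$ whose product exceeds $Y^2$. Pick $q_0\in\mathcal P$ not dividing $n$, and put
\[
\varphi(y)=[\,|y|\not\equiv c\bmod q_0\,]
-2\sum_{q\in\mathcal P}[\,|y|\not\equiv c\text{ and }|y|\not\equiv c+n\bmod q\,]-\Phi(y).
\]
If $|y|\leq Y$ and $|y|\notin\{c,c+n\}$, some $q\in\mathcal P$ does not divide $(|y|-c)(|y|-c-n)$. Therefore, for $|y|\leq Y$,
\begin{equation}
\label{equ_phi}
\begin{aligned}
\varphi(y)&=0&&\text{if }|y|=c,\\
\varphi(y)&=1-\#\{t<n:y_t\neq w_t\}&&\text{if }|y|=c+n,\\
\varphi(y)&\leq-1&&\text{otherwise.}
\end{aligned}
\end{equation}
Let $D_{i,q}$ accept the words which are accepted by $D_i$ and whose length is not congruent to $\ell_i$ modulo $q$. Let $\one$ accept all words. We define
\[
\Lambda'=\sum_{i=1}^r\sum_{q\in\mathcal P}D_1\circ\cdots\circ D_{i,q}\circ\cdots\circ D_r,
\qquad
g=\Lambda\circ\varphi\circ\Lambda-\Lambda'\circ\one\circ\Lambda-\Lambda\circ\one\circ\Lambda' .
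\]

$(a)$ After expanding, $g$ is a sum of $O(\log^2n)$ products with coefficients $\pm1$, each with $2r+1$ factors. We take the disjoint union of their automata. The factor $\Phi$ occurs once, and all other factors are dfas with $O(L\log^3n)$ states. So there are $2p+O(L\log^6n)=2\sqrt{3n}+o(\sqrt n)$ states, of which $O(\log^2n)$ are initial. Each row of $B_1,B_2$ has at most $\lceil n/p\rceil+1$ ones.

A path with label $v$ is determined by its first state, by the at most $2r+1$ times at which it passes to the next factor or to the second cycle of $\Phi$, and by the edge used for the latter. This gives the bound on $B_v$ with $h=2r+1$. The last claim holds because $D_1$ accepts no word shorter than $2L$.

$(b)$ A \emph{parsing} of $v$ is a factorization $v=x\sigma y\sigma'x'$ together with matches of $\Lambda$ covering $x$ and $x'$. Its \emph{weight} is $\varphi(y)$ minus the number of pairs consisting of a piece of one of the two matches, say the $i$-th, and a prime $q\in\mathcal P$ such that the length of the piece is not congruent to $\ell_i$ modulo $q$. Then $g(v)$ is the sum of the weights of all parsings.

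Call a parsing \emph{standard} if in both matches the pieces have lengths $\ell_1,\ldots,\ell_r$. A word has at most one standard parsing, and its weight is $\varphi(y)$. Let $|v|<\ell+n$. Since $\ell+n\leq Y$, every wrong length is detected by some $q\in\mathcal P$, so all other parsings have weight at most $0$. Now $(b)$ follows from~\eqref{equ_phi}.

$(c)$ By the proof of $(b)$, both words of length $\ell$ have a standard parsing. Take the first match from the parsing of $v[\delta,\ell+\delta)$ and the second match from the parsing of $v[0,\ell)$. Together they give a standard parsing of $v[\delta,\ell)$ with $|y|=c+n-\delta$. Its weight is at most $-1$ by~\eqref{equ_phi}, and all other weights are at most $0$.

$(d)$ In a parsing of $W[t-j,t)$ both matches are short. So the parsing is standard, $y$ starts at a multiple of $n$, and $|y|\in\{c,c+n\}$. If $|y|=c$, the weight is $0$. If $|y|=c+n$, the weight is $1$, and such a parsing exists exactly when $j=\ell$ and $t\equiv t_0\bmod n$.
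\end{proof}

\section{Prescribing the spectral maximizing product}
\label{sec_main}

\begin{definition}
A pair $\{A_1,A_2\}$ \emph{realizes} a primitive word $w$ if $\rho(A_w)>0$, the matrix $A_w$ has only one eigenvalue of modulus $\rho(A_w)$, counted with algebraic multiplicity, and there is $\gamma<1$ such that
\[
\rho(A_u)\leq\gamma\,\rho(A_w)^{|u|/|w|}\qquad\text{for all non-empty }u\not\sim w .
\]
\end{definition}

In this case $w$ is the unique s.m.p., by the Berger--Wang theorem. In the terminology of~\cite{GP,Mej}, the product $A_w$ is dominant with a simple leading eigenvalue, and the pair has a spectral gap. Adding zero rows and columns affects none of these properties, so the dimension can always be increased.

\begin{example}
\label{ex_cycle}
Let $w$ be primitive of length $n$, and index rows and columns by $\ZZ/n\ZZ$. Let $A_\sigma$ have a one at $(t,t+1)$ whenever $w_t=\sigma$, and zeros elsewhere. Then $A_w$ has a single non-zero entry, at $(0,0)$, and $A_u$ is nilpotent unless $u\sim w$. So $w$ is realized in dimension $n$.
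\end{example}

\begin{theorem}
\label{thm_main}
\leavevmode
\begin{itemize}
\item[$(a)$] Every primitive word of length $n$ is realized by a pair of binary matrices of dimension at most $(7/\sqrt3+o(1))\sqrt n$, as $n\to\infty$.
\item[$(b)$] At most $n4^{d^2}$ words of length $n$ are the unique s.m.p.\ of a pair of binary matrices of dimension at most $d$. For sign matrices the bound is $n9^{d^2}$.
\end{itemize}
\end{theorem}

\begin{remark}
By $(b)$, all but $2^n/n$ of the primitive words of length $n$ need binary matrices of dimension greater than $\sqrt{n/2-\log_2n}$. So the least possible dimension has order $\sqrt n$, both for almost all words and for the worst word. The same is true for sign matrices.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Part $(a)$ is Proposition~\ref{prop_realize} below. For $(b)$ we may assume that the dimension is exactly $d$. There are $4^{d^2}$ ordered binary pairs and $9^{d^2}$ ordered sign pairs. Each accounts for at most the $n$ cyclic permutations of one word.
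\end{proof}

\begin{corollary}
\label{cor_table}
Let $d$ be sufficiently large. Then every primitive word of length at most $d^2/17$ is realized by a pair of binary $d\times d$ matrices. The number of words, up to cyclic permutation, which are the unique s.m.p.\ of such a pair lies between $2^{d^2/18}$ and $2^{2d^2}$. For fixed $\varepsilon>0$ and $n\geq(2+\varepsilon)d^2$, the proportion of such words among all words of length $n$ tends to $0$ as $d\to\infty$.
\end{corollary}

\begin{proof}
For lengths up to $d$ use Example~\ref{ex_cycle}. For greater lengths use Theorem~\ref{thm_main}$(a)$ and $(7/\sqrt3)^2<17$. There are $(1-o(1))2^n/n$ primitive words of length $n$ up to cyclic permutation, and $n=\lfloor d^2/17\rfloor$ gives the lower count. The remaining claims follow from Theorem~\ref{thm_main}$(b)$ and its proof.
\end{proof}

\subsection{From signed automata to binary matrices}

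Let $w$ be primitive of sufficiently large length $n$, and take the automaton of Proposition~\ref{prop_g}. The cyclic permutation made there does not affect whether $w$ is realized. Put $\lambda=\lceil\sqrt{n/3}\,\rceil+4$. We use one \emph{source} index, the states of the automaton, and $\lambda$ \emph{padding} indices, in this order, and define
\begin{equation}
\label{equ_A}
A_\sigma=\begin{bmatrix}1&\alpha&*\\ \mathbf e&B_\sigma&*\\ \mathbf e&0&*\end{bmatrix},\qquad\sigma=1,2,
\end{equation}
where $\mathbf e$ stands for a column of ones. The blocks $*$ are filled with zeros and ones so that the row of the state $i$ has sum $\lambda+\beta_i$, and all other rows have sum $\lambda$. This is possible by Proposition~\ref{prop_g}$(a)$. The matrices are binary, of dimension
\[
2\sqrt{3n}+\sqrt{n/3}+o(\sqrt n)=(7/\sqrt3+o(1))\sqrt n .
\]

Let $u$ be a non-empty word and $U=u^\ZZ$. All row sums are positive, so $\rho(A_u)>0$. Let $x_0$ be a non-negative left eigenvector of $A_u$ for $\rho(A_u)$. Define $x_t$ for all $t\in\ZZ$ by $x_{t+1}=x_tA_{U_t}/\lambda$ and $x_{t+|u|}=\rho(A_u)\lambda^{-|u|}x_t$. Let $M_t>0$ be the sum of the entries of $x_t$, and $\xi_t=\log(M_{t+1}/M_t)$. Then $(\xi_t)$ has period $|u|$, we have $|\xi_t|\leq\log2$, and
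\begin{equation}
\label{equ_rho}
\log\rho(A_u)=|u|\log\lambda+\xi_0+\cdots+\xi_{|u|-1}.
\end{equation}
For $u=w$ we write $\xi_t^*$ in place of $\xi_t$.

\begin{lemma}
For every $t\in\ZZ$,
\begin{equation}
\label{equ_identity}
e^{\xi_t}-1=\sum_{j\geq0}\lambda^{-j-3}\,g(U[t-j,t))\,\exp(-\xi_{t-1}-\cdots-\xi_{t-j-2}).
\end{equation}
\end{lemma}

\begin{proof}
The source entry of $x_t$ is $M_{t-1}/\lambda$. So the part $y_t$ of $x_t$ which belongs to the automaton satisfies $y_{t+1}=y_tB_{U_t}/\lambda+M_{t-1}\alpha/\lambda^2$. Iterating gives
\[
y_t=\sum_{j\geq0}\lambda^{-j-2}M_{t-j-2}\,\alpha B_{U[t-j,t)} .
\]
The remainder tends to $0$ because $M_{t-j}\leq2^jM_t$, $\lambda>2$, and $B_v$ grows at most polynomially in $|v|$. The row sums give $M_{t+1}=M_t+y_t\beta/\lambda$. Divide by $M_t$.
\end{proof}

We put
\[
J=\ell+n,\qquad\eta=\lambda^{-\ell-3},\qquad\epsilon=n^{-10},\qquad\kappa=n^{-20}.
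\]
Thus $\eta$ is the size of one reward. For large $n$ we have $J+2\leq n^2$ and $\eta\leq\kappa$. Call $t\in\ZZ$ \emph{good} for $U$ if $g(U[t-\ell,t))=1$, and $g(U[t'-\ell,t'))\neq1$ for all $t<t'<t+n$. Distinct good times are at least $n$ apart.

\begin{lemma}
\label{lem_estimates}
\leavevmode
\begin{itemize}
\item[$(a)$] $\xi_t\leq\eta\,[\,t\text{ is good}\,]+\epsilon\eta$ for all $t$.
\item[$(b)$] $\bigl|\xi^*_t-\eta\,[\,t\equiv t_0\bmod n\,]\bigr|\leq\epsilon\eta$ for all $t$.
\item[$(c)$] If $U[0,T)=W[0,T)$, then $\sum_{J\leq t\leq T}|\xi_t-\xi_t^*|\leq\epsilon\eta$.
\end{itemize}
\end{lemma}

The bound in $(c)$ does not depend on $T$. This is what allows us to exclude words which follow $W$ for a very long time and deviate only once.

\begin{proof}
By Proposition~\ref{prop_g}$(a)$, for $|v|=j$ the number $\lambda^{-j-3}|g(v)|$ is at most
\[
\omega_j=\lambda^{-j-3}n^2(j+1)^h,
\]
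and it vanishes if $j<L$. For $j\geq L$ we have $\omega_{j+1}\leq2\omega_j/\lambda$. So~\eqref{equ_identity} gives
\[
|e^{\xi_t}-1|\leq\sum_{j\geq L}2^{j+2}\omega_j\leq e^{O(\log^2n)}(2/\lambda)^L .
\]
Hence $|\xi_t|\leq\kappa$ for every $u$ and $t$. It follows that the exponential factor in~\eqref{equ_identity} is at most $e^{\kappa(j+2)}$, and that it is $1+O(n^{-18})$ if $j<J$. For $j\geq J$ put $\nu_j=\omega_je^{\kappa(j+2)}$, which bounds the modulus of the $j$-th term of~\eqref{equ_identity}. Comparison with a geometric series gives
\begin{equation}
\label{equ_tail}
\sum_{j\geq J}(j+2)^2\nu_j\leq e^{O(\log^2n)}\lambda^{-n}\eta\leq\kappa\eta .
\end{equation}

$(a)$ By Proposition~\ref{prop_g}$(b)$, the only term of~\eqref{equ_identity} with $j<J$ which can be positive is the one with $j=\ell$, and then it equals $\eta(1+O(n^{-18}))$. If it is positive and $t$ is not good, Proposition~\ref{prop_g}$(c)$ provides a term with $j<\ell$ which is at most $-\lambda\eta/2$. Now use~\eqref{equ_tail} and $\xi_t\leq e^{\xi_t}-1$.

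$(b)$ Proposition~\ref{prop_g}$(d)$ and~\eqref{equ_tail} give $e^{\xi^*_t}-1=\eta\,[\,t\equiv t_0\bmod n\,]+O(n^{-18}\eta)$. Take logarithms and use $\eta\leq\kappa$.

$(c)$ Put $\nu_\ell=2\eta$, and $\nu_j=0$ for the other $j<J$. Let $\Delta_t=|\xi_t-\xi_t^*|\leq2\kappa$, and let $X$ be the sum to be estimated. For $J\leq t\leq T$ we subtract the identities~\eqref{equ_identity} for $U$ and $W$. If $j\leq t$, the two values of $g$ agree, and we apply Proposition~\ref{prop_g}$(d)$ and the mean value theorem. If $j>t$, we bound both terms by $\nu_j$. Since $\Delta_t\leq2|e^{\xi_t}-e^{\xi_t^*}|$, this yields
\[
\Delta_t\leq2\sum_{j\geq0}\nu_j(\Delta_{t-1}+\cdots+\Delta_{t-j-2})+4\sum_{j>t}\nu_j .
\]
We sum over $t$ and use $\sum_{J\leq t\leq T}\Delta_{t-i}\leq X+2\kappa i$. By~\eqref{equ_tail} we have $\sum_{j\geq0}(j+2)^2\nu_j\leq3n^4\eta$, and so
\[
X\leq2(X+2\kappa)\sum_{j\geq0}(j+2)^2\nu_j+4\sum_{j\geq J}j\nu_j
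\leq6n^4\eta\,(X+2\kappa)+4\kappa\eta .
\]
As $6n^4\eta\leq1/2$, we obtain $X=O(n^{-16}\eta)$.
\end{proof}

\begin{proposition}
\label{prop_realize}
For sufficiently large $n$, the pair~\eqref{equ_A} realizes $w$.
\end{proposition}

\begin{proof}
Let $\theta=(\xi_0^*+\cdots+\xi_{n-1}^*)/n$. Then $\rho(A_w)=(\lambda e^\theta)^n$, and $\theta\geq(1/n-\epsilon)\eta>0$ by Lemma~\ref{lem_estimates}$(b)$.

\emph{Spectral gap.} Let $u\not\sim w$. By~\eqref{equ_rho} we can take $\gamma=e^{-\eta/(2n)}$, once we show that
\begin{equation}
\label{equ_gap}
\sum_{t=0}^{|u|-1}(\xi_t-\theta)\leq-\frac{\eta}{2n}.
\end{equation}
If $t$ is not good, Lemma~\ref{lem_estimates}$(a)$ gives
\begin{equation}
\label{equ_loss}
\xi_t-\theta\leq(2\epsilon-1/n)\eta .
\end{equation}
This proves~\eqref{equ_gap} if there is no good time.

Otherwise split the good times into maximal arithmetic progressions with difference $n$. For every good $t$ we have $U[t-t_0,t-t_0+n)=w$, by Proposition~\ref{prop_g}$(b)$. An infinite progression would make the periodic sequence $U$ agree with a translate of $W$ on a half-line, and hence everywhere. So all progressions are finite.

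Consider one of them, with $k$ terms. After a translation of $U$ it is $t_0,t_0+n,\ldots,t_0+(k-1)n$, and $U[0,kn)=W[0,kn)$. The next good time $t'$ satisfies $t'>t_0+kn$, and $[t_0,t')$ contains no good times besides these $k$. For $t_0\leq t<t_0+kn$, parts $(a)$ and $(b)$ of Lemma~\ref{lem_estimates} give $\xi_t\leq\xi^*_t+2\epsilon\eta$. Since $0\leq t_0\leq J$, all but at most $2J$ of these times lie in $[J,kn]$, where part $(c)$ applies. Therefore
\[
\sum_{t_0\leq t<t_0+kn}(\xi_t-\theta)=\sum_{t_0\leq t<t_0+kn}(\xi_t-\xi_t^*)\leq(4J+1)\epsilon\eta\leq5n^{-8}\eta .
\]
The interval $[t_0+kn,t')$ is not empty, and~\eqref{equ_loss} holds on it. So the sum of $\xi_t-\theta$ over $[t_0,t')$ is at most $-\eta/(2n)$.

The intervals from the beginning of one progression to the beginning of the next form a partition of $\ZZ$ which is invariant under translation by $|u|$. Thus a suitably placed period is a union of one or more of them, and~\eqref{equ_gap} follows.

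\emph{Leading eigenvalue.} The source column of $A_w$ is positive. Let $\mathcal R$ be the set of indices which can be reached from the source in the graph of $A_w$. Then $A_w$ is block triangular with respect to $\mathcal R$ and its complement. The diagonal block on $\mathcal R$ is irreducible and has a positive diagonal entry. By the Perron--Frobenius theorem it has a single eigenvalue of maximal modulus, which is simple.

The entries of $A_w$ count paths with label $w$. A path which visits the source ends in $\mathcal R$, since its initial part can be replaced by loops at the source. So the other diagonal block counts only paths which avoid the source. Deleting the source from~\eqref{equ_A} leaves block triangular matrices whose diagonal blocks are $B_\sigma$ and a block with row sums $\lambda-1$. Also $\rho(B_w)\leq1$, by Proposition~\ref{prop_g}$(a)$. Hence the other diagonal block of $A_w$ has spectral radius at most $(\lambda-1)^n<\rho(A_w)$.
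\end{proof}

\section{Notes on the construction}

Theorem~\ref{thm_main}$(a)$ is asymptotic. The proof needs $n^{0.01}$ to exceed a power of $\log n$, so it says nothing about dimensions which are accessible by computer. We do not claim that the pairs~\eqref{equ_A} are irreducible.

Let $n(d)$ be the largest $n$ such that all primitive words of length at most $n$ are unique s.m.p.s of binary $d\times d$ pairs. Theorem~\ref{thm_main} and Example~\ref{ex_cycle} give
\[
\frac3{49}\leq\liminf_{d\to\infty}\frac{n(d)}{d^2}\leq\limsup_{d\to\infty}\frac{n(d)}{d^2}\leq2 .
\]
We do not know whether the limit exists.

Corollary~\ref{cor_table} also shows that, for large $d$, a product which is forbidden for real $d\times d$ pairs in the sense of~\cite{Vla} must be longer than $d^2/17$. The counting argument does not apply to real matrices, and our results do not decide whether such products exist for $d\geq3$.

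\begin{thebibliography}{99}

\bibitem{BW}
M.~A.~Berger, Y.~Wang,
\emph{Bounded semigroups of matrices},
Linear Algebra Appl., 166 (1992), 21--27.

\bibitem{BT}
V.~D.~Blondel, J.~N.~Tsitsiklis,
\emph{The boundedness of all products of a pair of matrices is undecidable},
Systems Control Lett., 41 (2000), 135--140.

\bibitem{BL}
J.~Bochi, P.~Laskawiec,
\emph{Spectrum maximizing products are not generically unique},
arXiv:2301.12574.

\bibitem{BM}
T.~Bousch, J.~Mairesse,
\emph{Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture},
J.~Amer.\ Math.\ Soc., 15 (2002), 77--111.

\bibitem{Cha}
Z.~Chase,
\emph{A new upper bound for separating words},
arXiv:2007.12097; see also \emph{Separating words and trace reconstruction}, Proc.\ STOC 2021.

\bibitem{FW}
N.~J.~Fine, H.~S.~Wilf,
\emph{Uniqueness theorems for periodic functions},
Proc.\ Amer.\ Math.\ Soc., 16 (1965), 109--114.

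\bibitem{GMX}
W.~Gasarch, E.~Metz, Z.~Xu, Y.~Shen, S.~Zbarsky,
\emph{Small NFA's for cofinite unary languages},
in: Research Trends in Contemporary Logic, College Publications (2020).

\bibitem{GP}
N.~Guglielmi, V.~Yu.~Protasov,
\emph{Exact computation of joint spectral characteristics of linear operators},
Found.\ Comput.\ Math., 13 (2013), 37--97.

\bibitem{JB}
R.~M.~Jungers, V.~D.~Blondel,
\emph{On the finiteness property for rational matrices},
Linear Algebra Appl., 428 (2008), 2283--2295.

\bibitem{Las}
P.~Laskawiec,
\emph{Partial classification of spectrum maximizing products for pairs of $2\times2$ matrices},
arXiv:2406.16680.

\bibitem{Lup}
O.~B.~Lupanov,
\emph{A method of circuit synthesis},
Izv.\ VUZ Radiofiz., 1 (1958), 120--140.

\bibitem{Mej}
T.~Mejstrik,
\emph{The finiteness conjecture for $3\times3$ binary matrices},
arXiv:2505.10178.

\bibitem{Rob}
J.~M.~Robson,
\emph{Separating strings with small automata},
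Inform.\ Process.\ Lett., 30 (1989), 209--214.

\bibitem{RS}
G.-C.~Rota, G.~Strang,
\emph{A note on the joint spectral radius},
Indag.\ Math., 22 (1960), 379--381.

\bibitem{Sha}
C.~E.~Shannon,
\emph{The synthesis of two-terminal switching circuits},
Bell System Tech.~J., 28 (1949), 59--98.

\bibitem{Sun}
B.~Sun,
\emph{Survivor sets with a time-dependent forbidden word},
arXiv:2612.37324.

\bibitem{Vis}
U.~Vishkin,
\emph{Deterministic sampling -- a new technique for fast pattern matching},
SIAM J.\ Comput., 20 (1991), 22--40.

\bibitem{Vla}
A.~Vladimirov,
\emph{Joint spectral radius and forbidden products},
arXiv:2406.17524.

\end{thebibliography}
\end{document}
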